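# ON THE QUALITY OF SEMIDEFINITE BOUNDS FOR NONCONVEX QUADRATIC PROGRAMS OVER BISHOP-PHELPS CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when a nonconvex quadratic program with linear equations over a Bishop-Phelps cone is replaced by its semidefinite relaxation. We assume continuous variables, a bounded feasible set, and an absolute 2-convex norm. For each such norm the worst-case gap, divided by the range of the objective, lies between $q-2$ and $2(q-2)$. Here $q$ is the least exponent for which the norm is $q$-concave, and the dimension does not enter. For maximizing a squared Euclidean distance over an affine section of a ball, the worst-case ratio is exactly $q-1$. For the $p$-norm with rational $p>2$ the ratio $p-1$ is optimal: achieving any smaller constant is NP-hard.

*Mathematics Subject Classification.* 90C20; 90C22; 68Q17; 46B42.

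*Key words and phrases.* Bishop-Phelps cone; set-semidefinite cone; semidefinite programming; S-lemma; hardness of approximation.

## 1. Introduction

In [7] Burer wrote nonconvex quadratic programs over the nonnegative orthant as linear programs over the completely positive matrices. Eichfelder and Povh [8] carried this over to any closed convex cone $K$. The completely positive cone is then replaced by the dual of the set-semidefinite cone,
$$C_K^*=\Big\{\sum_i x^i(x^i)^\top : x^i\in K\Big\}.$$
For the Bishop-Phelps cones (BP cones)
$$K_\phi:=\{x\in\mathbb R^n:\|x\|\le\phi^\top x\}$$
of several norms they relaxed this cone to a semidefinite condition. They left open how good the resulting lower bounds are.

We answer this question for continuous problems with a bounded feasible set, and for all norms whose square is a convex function of the squared variables. The answer depends on one number, the *concavity exponent* $q$ of the norm, which equals $p$ for the $p$-norm. Let $\Delta$ be the difference between the largest and the smallest objective value. We prove three results.

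(i) For every $\phi$, every system of linear equations and every quadratic objective, the gap of the relaxation is at most $2(q-2)\Delta$ (Theorem 2.6). For no norm in the class can the factor be pushed below $q-2$ (Theorem 2.9). So a guarantee exists if and only if $q<\infty$.

(ii) Suppose that the equations fix $\phi^\top x$, so that the feasible set is an affine section of a ball. Then the gap is also at most $(q-1)\Delta$. For maximizing $\|Bx-d\|_2^2$, the worst ratio of the relaxed value to the true value is exactly $q-1$, for each individual norm (Theorems 2.8 and 2.9).

(iii) For the $p$-norm with rational $p>2$, the approximation threshold for maximizing $\|Bx-d\|_2^2$ over a section of a BP cone is $p-1$. Given a strictly feasible point and a bound on the feasible set, every larger factor is achieved in polynomial time. Every smaller factor is NP-hard (Theorem 3.4).

For the Euclidean norm, (i) says that the relaxation is exact. This is a known form of the S-lemma, see Sturm and Zhang [18].

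The closest work on other norms is by Nesterov [15]. He obtained a constant relative accuracy for constraints that are convex in the squared variables when there are no linear equations. He also obtained the relative accuracy $1-2/p$ for quadratic forms on a $p$-ball intersected with a *linear* subspace. For quadratic forms on the whole $p$-ball, the approximation threshold is the squared $L_p$-norm of a standard Gaussian variable, which is asymptotic to $p/e$ [10, 12]. Other centrally symmetric sets are treated in [4, 14].

Sections of a BP cone need not be symmetric, and they may be arbitrarily thin caps of a ball. Bounds for nonsymmetric constraints such as those in [19] depend on the depth of a feasible point. We know of no earlier guarantee for non-Euclidean BP cones that is independent of both the dimension and the equations. By (iii), inhomogeneous equations also change the complexity: for $p=4$ they raise the threshold from $\sqrt3$ to $3$.

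The $p$-norms with $p<2$, including the Manhattan norm considered in [8], are outside our class. For $p=4/3$ a constant factor in polynomial time is already excluded for the ball under the Exponential Time Hypothesis [2]. Dimension-dependent algorithms for that case are given in [11].

Three ideas are borrowed. Lemma 1.3(a) is the classical smoothness inequality of $L_q$ [1, 17], which contains Bonami's two-point inequality [5]; sharp biased two-point inequalities are in [16]. Our rank reduction is modeled on the rank-one decomposition of [18]. The hardness proof follows the scheme of [6, 10] with a new local test.

Throughout, powers of vectors and the product $\circ$ are taken componentwise. A norm is *absolute* if $\|x\|$ depends only on $|x_1|,\dots,|x_n|$. Such a norm is nondecreasing in each $|x_i|$.

**Definition 1.1.** For an absolute norm and $r\ge2$ put
$$G_r(w):=\|w^{1/r}\|^r\quad(w\in\mathbb R^n_+),\qquad G:=G_2 .$$
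The norm is *2-convex* if $G$ is convex, and *$r$-concave* if $G_r$ is concave. Its *concavity exponent* is
$$q:=\inf\{r\ge2: G_r\text{ is concave}\}\in[2,\infty].$$

These are the usual notions for Banach lattices [13], with constants equal to one. A finite infimum is attained, by continuity in $r$. For $n\ge2$ and $2\le p\le\infty$, the $p$-norm is 2-convex and has $q=p$. Nested norms $\|(\|x^1\|_{p_1},\dots,\|x^m\|_{p_m})\|_{p_0}$ with all exponents in $[2,p]$ are 2-convex and have $q\le p$.

All random variables below take finitely many values.

**Lemma 1.2.** *Let the norm be absolute with $q<\infty$.*

(a) *If $0\le w\le w'$ and $w\ne w'$, then $G(w)<G(w')$.*

(b) *If a random vector $w\in\mathbb R^n_+$ always satisfies $G(w)=t^2$, then $t^2\le G\big((\mathbb E\,w^{q/2})^{2/q}\big)$.*

*Proof.* We have $G(w)^{q/2}=G_q(w^{q/2})$. The function $G_q$ is concave and positively homogeneous, hence superadditive, and it is positive away from $0$. This gives (a). Part (b) is Jensen's inequality for $G_q$. ∎

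We combine part (b) with two scalar inequalities.

**Lemma 1.3.** *Let $2\le q<\infty$.*

(a) *For a real random variable $\xi$, numbers $z,v\in\mathbb R$ and $w\ge0$,*
$$\Big(\mathbb E\big((z+\xi v)^2+w\big)^{q/2}\Big)^{2/q}\le z^2+w+2zv\,\mathbb E\xi+(q-1)v^2\big(\mathbb E|\xi|^q\big)^{2/q}.$$

(b) *Let $q>2$ and $\theta:=1-2/q$. Let $\pi_1,\pi_2,\kappa>0$ satisfy $\pi_1+\pi_2=1$ and $\kappa=\theta\sqrt{(\pi_1+\kappa)(\pi_2+\kappa)}$. Then for all $y_1,y_2\in\mathbb R$,*
$$\big(\pi_1|y_1|^q+\pi_2|y_2|^q\big)^{2/q}\le\pi_1y_1^2+\pi_2y_2^2+\kappa(y_1-y_2)^2 .$$

*Proof.* (a) By continuity we may assume $w>0$. Put $R(s):=(z+s\xi v)^2+w$ and $h(s):=(\mathbb E R^{q/2})^{2/q}$. From $(R')^2\le4R\xi^2v^2$ and $R''=2\xi^2v^2$ we get $(R^{q/2})''\le q(q-1)R^{q/2-1}\xi^2v^2$. Concavity of the power $2/q$ and Hölder's inequality give
$$h''\le\tfrac2q\,(\mathbb E R^{q/2})^{2/q-1}\,\mathbb E(R^{q/2})''\le2(q-1)v^2(\mathbb E|\xi|^q)^{2/q}.$$
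Since $h(0)=z^2+w$ and $h'(0)=2zv\,\mathbb E\xi$, Taylor's formula yields the claim.

(b) There is an $s\in\mathbb R$ with $\pi_1+\kappa=e^{2s}\kappa/\theta$ and $\pi_2+\kappa=e^{-2s}\kappa/\theta$. Put $\gamma(t):=(\cosh(ts)-1)/t$ and $D:=1+q\gamma(2)$. Adding the two equations shows $\kappa/\theta=q/(4D)$.

Let $\xi$ equal $e^{-s}$ with probability $\pi_1$ and $-e^{s}$ with probability $\pi_2$. Write $y_1=z+e^{-s}v$ and $y_2=z-e^sv$. The right-hand side of the claim becomes
$$z^2+2zv\,\mathbb E\xi+\Big(\frac{2\kappa}\theta+2\kappa\Big)v^2=z^2+2zv\,\mathbb E\xi+\frac{q-1}{D}\,v^2 .$$
By (a) it suffices to show $\mathbb E|\xi|^q\le D^{-q/2}$. We have
$$\mathbb E|\xi|^q=\frac q{2D}\big(\cosh((q-2)s)-\theta\cosh(qs)\big)=\frac1D\Big(1-\frac{q-2}2\,q\big(\gamma(q)-\gamma(q-2)\big)\Big).$$
The power series of $\gamma$ has nonnegative coefficients and no constant term, so $\gamma(q)-\gamma(q-2)\ge\gamma(2)$. The last bracket is therefore at most $1-\frac{q-2}2(D-1)\le D^{-(q-2)/2}$. ∎

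## 2. Semidefinite bounds for quadratic programs

Let $Q$ be a symmetric $n\times n$ matrix. We consider
$$\text{(QP)}\qquad\begin{array}{c}OPT_P:=\min\ f(x):=x^\top Qx+2c^\top x+c_0\\ \text{such that}\\ Ax=b,\quad x\in K_\phi,\end{array}$$
with feasible set $\mathrm{Feas}(P)$. Since $\|x\|^2=G(x^2)$, replacing $xx^\top$ by a matrix $X$ leads to the relaxation
$$\text{(SDP)}\qquad\begin{array}{c}OPT_{SDP}:=\inf\ \langle Q,X\rangle+2c^\top x+c_0\\ \text{such that}\\ \begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq0,\\ G(\operatorname{diag}X)\le\phi^\top X\phi,\quad \|x\|\le\phi^\top x,\\ Ax=b,\quad\operatorname{diag}(AXA^\top)=b\circ b.\end{array}$$

This problem is convex when the norm is 2-convex. For a $p$-norm with rational $p\ge2$ it can be written with linear matrix inequalities only [3]. For the Euclidean and the Maximum norm it is the relaxation proposed in [8], without binary variables.

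**Assumption 2.1.** The norm is absolute and 2-convex, $\mathrm{Feas}(P)$ is nonempty and bounded, and $b\neq0$.

The assumption on the norm holds throughout this section. We write $MAX_P$ for the maximum of $f$ on $\mathrm{Feas}(P)$ and put $\Delta:=MAX_P-OPT_P$.

**Remark 2.2.** The condition $b\ne0$ excludes only the case $\mathrm{Feas}(P)=\{0\}$. We omit the binary constraints of [8] because they make even feasibility NP-hard to decide.

If $(x,X)$ is feasible for (SDP), then $M:=X-xx^\top$ is positive semidefinite and $\operatorname{diag}(AMA^\top)=0$. Hence
$$AM=0.\tag{1}$$

The following lemma shows that a rank-one part of $M$ can be exchanged for a long feasible segment.

**Lemma 2.3.** *Let $q<\infty$, $y,v\in\mathbb R^n$, $v\ne0$, $w\in\mathbb R^n_+$ and $G(y^2+v^2+w)\le t^2$. Then*
$$\{s\in\mathbb R: G((y+sv)^2+w)\le t^2\}=[m-r,\,m+r]$$
*for numbers $m,r$ with $|m|<r$ and*
$$1+m^2\le(q-1)r^2.\tag2$$

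*Proof.* The function $\psi(s):=G((y+sv)^2+w)$ is convex and coercive, and $\psi(0)<t^2$ by Lemma 1.2(a). So the set is an interval $[m-r,m+r]$ with $|m|<r$ and $\psi(m\pm r)=t^2$.

Let $\xi\in\{-r,r\}$ be random with mean $-m$, and put $z:=y+mv$. Apply Lemma 1.2(b) to $(z+\xi v)^2+w$, and then Lemma 1.3(a) in each coordinate. This gives
$$t^2\le G\big(z^2-2m\,z\circ v+(q-1)r^2v^2+w\big)=G\big(y^2+((q-1)r^2-m^2)v^2+w\big).$$
If (2) failed, Lemma 1.2(a) would make the last term smaller than $t^2$. ∎

We next compare the matrix constraint of (SDP) with the dual set-semidefinite cone. Fix a subspace $L$ and put $K:=K_\phi\cap L$. Fix also a vector $u$ with $u^\top x>0$ for all $x\in K\setminus\{0\}$.

For $t>0$, call a pair $(y,M)$ *admissible* if $M\succeq0$, both $y$ and the range of $M$ lie in $L$, and
$$\phi^\top y=t,\qquad M\phi=0,\qquad G(y^2+\operatorname{diag}M)\le t^2 .$$
For such a pair, $y\in K$.

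**Lemma 2.4.** *Let $q<\infty$, let $(y,M)$ be admissible with $\operatorname{rank}M\le1$, and put $Z:=yy^\top+M$. Then there is a $Z'\in C_K^*$ with $Z+Z'\in C_K^*$ and $u^\top Z'u\le(q-2)\,u^\top Zu$.*

*Proof.* If $M=0$, take $Z'=0$. Otherwise write $M=vv^\top$ and apply Lemma 2.3 with $w=0$. The points $y^1:=y+(m+r)v$ and $y^2:=y+(m-r)v$ lie in $K$ and have norm $t$. With $\pi_1:=(r-m)/(2r)$ and $\pi_2:=(r+m)/(2r)$ we have
$$\sum_i\pi_iy^i(y^i)^\top=yy^\top+(r^2-m^2)vv^\top.$$
If $r^2-m^2\ge1$, then $Z$ is a convex combination of this matrix and $yy^\top$, and we take $Z'=0$. By (2) this covers the case $q=2$.

In the remaining case $q>2$, and for some $\kappa>0$,
$$Z=\sum_i\pi_iy^i(y^i)^\top+\kappa(y^1-y^2)(y^1-y^2)^\top .$$
The function $s\mapsto s/\sqrt{(\pi_1+s)(\pi_2+s)}$ increases from $0$ to $1$ on $(0,\infty)$. Let $\kappa_0$ be the point where it equals $\theta=1-2/q$. Lemmas 1.2(b) and 1.3(b) give
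$$t^2\le G\big(\pi_1(y^1)^2+\pi_2(y^2)^2+\kappa_0(y^1-y^2)^2\big).$$
Since $G(\operatorname{diag}Z)\le t^2$, Lemma 1.2(a) implies $\kappa\le\kappa_0$. Thus $\kappa\le\theta\sqrt{(\pi_1+\kappa)(\pi_2+\kappa)}$.

This inequality is unaffected by rescaling $y^1$ and $y^2$. Indeed, put $\nu_i:=u^\top y^i>0$, $x^i:=y^i/\nu_i$, $\alpha_i:=(\pi_i+\kappa)\nu_i^2$ and $\beta:=\kappa\nu_1\nu_2$. Then
$$Z=\sum_i\alpha_ix^i(x^i)^\top-\beta\big(x^1(x^2)^\top+x^2(x^1)^\top\big),\qquad\beta\le\theta\sqrt{\alpha_1\alpha_2}.$$
For $Z':=\beta(x^1+x^2)(x^1+x^2)^\top$, both $Z'$ and $Z+Z'$ lie in $C_K^*$. Finally, $u^\top Z'u=4\beta$ and
$$u^\top Zu=\alpha_1+\alpha_2-2\beta\ge2\beta\Big(\frac1\theta-1\Big)=\frac{4\beta}{q-2}.\qquad∎$$

**Theorem 2.5.** *Let $q<\infty$ and let $L,K,u$ be as above. Let $X\succeq0$ have its range in $L$ and satisfy $G(\operatorname{diag}X)\le\phi^\top X\phi$. Then there is an $X'\in C_K^*$ with*
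$$X+X'\in C_K^*\qquad\text{and}\qquad u^\top X'u\le2(q-2)\,u^\top Xu .$$

*Proof.* We may assume $X\ne0$, so that $t:=\sqrt{\phi^\top X\phi}>0$. Put $y^0:=X\phi/t$ and $M^0:=X-y^0(y^0)^\top$. The Cauchy-Schwarz inequality gives $M^0\succeq0$, and $(y^0,M^0)$ is admissible.

Let $(y,M)$ be any admissible pair with $k:=\operatorname{rank}M\ge2$. Write $M=WW^\top$ with $W\in\mathbb R^{n\times k}$. For a unit vector $\omega\in\mathbb R^k$ put $v:=W\omega$. Then $M-vv^\top$ is positive semidefinite of rank $k-1$.

Let $m(\omega)$ and $r(\omega)$ be given by Lemma 2.3 with $w=\operatorname{diag}(M-vv^\top)$. The numbers $m\pm r$ are the two solutions of $\psi(s)=t^2$. Here $\psi$ is convex, depends continuously on $\omega$, and satisfies $\psi(0)<t^2$. Hence $m$ is continuous.

Moreover $m(-\omega)=-m(\omega)$, and the sphere is connected. So $m(\omega)=0$ for some $\omega$. For this direction, (2) shows that both pairs
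$$\Big(y\pm\frac v{\sqrt{q-1}},\ M-vv^\top\Big)$$
are admissible. We pass to one of them, each with probability $1/2$. This step preserves the expectations of $y$ and of $(q-1)yy^\top+M$.

Starting from $(y^0,M^0)$, finitely many steps lead to a random admissible pair $(y,M)$ with $\operatorname{rank}M\le1$. With $Z:=yy^\top+M$, the second invariant reads
$$X+(q-2)\,y^0(y^0)^\top=\mathbb EZ+(q-2)\,\mathbb E\,yy^\top .\tag3$$
The first invariant gives $\mathbb E\,yy^\top\succeq y^0(y^0)^\top$, and hence $\mathbb EZ\preceq X$.

Take $Z'$ from Lemma 2.4 and put
$$X':=(q-2)\,y^0(y^0)^\top+\mathbb EZ'\in C_K^* .$$
By (3), $X+X'=\mathbb E(Z+Z')+(q-2)\mathbb E\,yy^\top\in C_K^*$. The bound on $u^\top X'u$ follows from $y^0(y^0)^\top\preceq X$ and $\mathbb EZ\preceq X$. ∎

**Theorem 2.6.** *Under Assumption 2.1, if $q<\infty$, then*
$$0\le OPT_P-OPT_{SDP}\le2(q-2)\,\Delta .$$

*Proof.* The first inequality holds because (SDP) is a relaxation. For the second, put $L:=\{x:Ax\in\mathbb Rb\}$, $K:=K_\phi\cap L$ and $u:=A^\top b/\|b\|_2^2$. Then $Ax=(u^\top x)b$ on $L$.

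We check that $u$ is positive on $K\setminus\{0\}$. Let $y\in K$ with $u^\top y\le0$, and let $x^0\in\mathrm{Feas}(P)$. The vector $y-(u^\top y)x^0$ lies in $K_\phi\cap\ker A$, so it vanishes by boundedness. Thus $\phi^\top y\le0$, which forces $y=0$.

Put $\widetilde Q:=Q+cu^\top+uc^\top+c_0uu^\top$. Every element of $K$ is a nonnegative multiple of a feasible point, and $f(x)=x^\top\widetilde Qx$ at feasible points. Therefore
$$OPT_P\cdot u^\top Zu\le\langle\widetilde Q,Z\rangle\le MAX_P\cdot u^\top Zu\qquad\text{for all }Z\in C_K^* .$$

Let $(x,X)$ be feasible for (SDP). By (1), the range of $X$ lies in $L$, $Xu=x$ and $u^\top Xu=1$. So its objective value is $\langle\widetilde Q,X\rangle$. Take $X'$ from Theorem 2.5 and put $\sigma:=u^\top X'u\le2(q-2)$. Then
$$\langle\widetilde Q,X\rangle=\langle\widetilde Q,X+X'\rangle-\langle\widetilde Q,X'\rangle\ge(1+\sigma)OPT_P-\sigma MAX_P=OPT_P-\sigma\Delta.\qquad∎$$

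We say that (QP) has a *fixed level* if $\phi^\top x$ takes the same value $t$ at all solutions of $Ax=b$. Then $\mathrm{Feas}(P)=\{x:Ax=b,\ \|x\|\le t\}$. Every section of this ball by an affine subspace that misses the origin arises in this way.

In this case (1) gives $\phi^\top X\phi=t^2$, and the feasible set of (SDP) is compact. A different rounding now gives better constants.

**Lemma 2.7.** *Let Assumption 2.1 hold with $q<\infty$ and a fixed level. Let $(x,X)$ be feasible for (SDP), and let $v^1,\dots,v^k$ be nonzero vectors with $\sum_jv^j(v^j)^\top\preceq X-xx^\top$. For every $\zeta\in\mathbb R^k$ there is an $s\in\mathbb R^k$ with*
$$x+\sum_js_jv^j\in\mathrm{Feas}(P)\qquad\text{and}\qquad(q-1)(s_j-\zeta_j)^2\ge1+\zeta_j^2\quad\text{for all }j.$$

*Proof.* By (1), $Av^j=0$ for all $j$. We choose $s_1,\dots,s_k$ in turn so that
$$G\Big(\big(x+\textstyle\sum_{i\le j}s_iv^i\big)^2+\sum_{i>j}(v^i)^2\Big)\le t^2 .$$
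This holds for $j=0$, and for $j=k$ it is the required feasibility.

By Lemma 2.3, the permitted values of $s_j$ form an interval $[m-r,m+r]$ satisfying (2). Take an endpoint farthest from $\zeta_j$. Then
$$\sqrt{q-1}\,|s_j-\zeta_j|=\sqrt{q-1}\,(r+|m-\zeta_j|)\ge\sqrt{1+m^2}+|m-\zeta_j|\ge\sqrt{1+\zeta_j^2}.\qquad∎$$

**Theorem 2.8.** *Let Assumption 2.1 hold with $q<\infty$ and a fixed level. An optimal solution of (SDP) can be rounded to a point $\hat x\in\mathrm{Feas}(P)$ with the following guarantee.*

(a) *If $f(x)=-\|Bx-d\|_2^2$, then $(q-1)f(\hat x)\le OPT_{SDP}$. In particular,*
$$|OPT_P|\le|OPT_{SDP}|\le(q-1)\,|OPT_P| .$$

(b) *For arbitrary $f$ we have $q\,f(\hat x)\le OPT_{SDP}+(q-1)MAX_P$. In particular,*
$$OPT_P-OPT_{SDP}\le(q-1)\Delta\qquad\text{and}\qquad MAX_P-f(\hat x)\ge\Delta/q .$$

*Proof.* Let $(x,X)$ be optimal. Write $X-xx^\top=WW^\top$. After an orthogonal change of the columns we may assume that $W^\top QW$ is diagonal. Let $v^1,\dots,v^k$ be the columns with $\lambda_j:=-(v^j)^\top Qv^j>0$, and put $x(s):=x+\sum_js_jv^j$. Then
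$$OPT_{SDP}\ge f(x)-\sum_j\lambda_j .\tag4$$

(a) Completing squares gives $-f(x(s))=g_0+\sum_j\lambda_j(s_j-\zeta_j)^2$ with $g_0\ge0$. Take $s$ from Lemma 2.7 for this $\zeta$, and put $\hat x:=x(s)$. Then
$$-(q-1)f(\hat x)\ge g_0+\sum_j\lambda_j(1+\zeta_j^2)=-f(x)+\sum_j\lambda_j\ge-OPT_{SDP}.$$

(b) Let $\zeta$ maximize the concave function $f(x(s))$ over all $s$ with $x(s)\in\mathrm{Feas}(P)$. Take $s$ from Lemma 2.7. First-order optimality of $\zeta$ gives
$$f(x(s))\le f(x(\zeta))-\sum_j\lambda_j(s_j-\zeta_j)^2\le MAX_P-\frac1{q-1}\sum_j\lambda_j .$$
Together with (4), this yields $f(x)+(q-1)f(x(s))\le OPT_{SDP}+(q-1)MAX_P$. Let $\hat x$ be the better of the feasible points $x$ and $x(s)$. ∎

We now prove the converse: any guarantee for (SDP) forces the norm to be concave with the corresponding exponent.

**Theorem 2.9.** *Let the norm be absolute and 2-convex, and let $1\le\rho<q-1$, where $q=\infty$ is allowed. Then some instance satisfying Assumption 2.1, with a fixed level and $f(x)=-\|x-z\|_2^2$, has*
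$$|OPT_{SDP}|>\rho\,|OPT_P|\qquad\text{and}\qquad OPT_P-OPT_{SDP}>(\rho-1)\Delta .$$
*Its feasible set can be taken to be a segment with midpoint $z$.*

*Proof.* For such instances $OPT_P=-\Delta$, so the two inequalities are equivalent. Suppose that none of them satisfies these inequalities. We show that $H:=G_\nu$ is concave for $\nu:=\rho+1$, which contradicts $\nu<q$.

Let $x^+,x^-$ have positive entries and norm $1$. Put $z:=(x^++x^-)/2$ and $v:=(x^+-x^-)/2$. We claim that for $|m|\le1$,
$$G(z^2+2m\,z\circ v+\rho v^2)=G\big((z+mv)^2+(\rho-m^2)v^2\big)\ge1 .\tag5$$
If $\|z\|=1$, then $\|z+mv\|=1$ by convexity, and (5) follows from monotonicity.

Let $\|z\|<1$. Then $z$ and $v$ are linearly independent. Let $Ax=b$ describe the line $z+\mathbb Rv$, and choose $\phi$ with $\phi^\top z=1$ and $\phi^\top v=0$. The feasible set is the segment $[x^-,x^+]$, and $|OPT_P|=\|v\|_2^2$. If (5) failed, then for some $S>\rho$ the pair
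$$x=z+mv,\qquad X=xx^\top+(S-m^2)vv^\top$$
would be feasible for (SDP). Its objective value is $-S\|v\|_2^2$, contrary to our supposition. This proves (5).

Now fix $w$ with positive entries and $d\in\mathbb R^n$. For small $\delta>0$ put
$$h_\pm:=H(w\pm\delta d),\qquad x^\pm:=\Big(\frac{w\pm\delta d}{h_\pm}\Big)^{1/\nu},\qquad m:=\frac{h_+-h_-}{h_++h_-}.$$
The vectors $x^\pm$ have norm $1$. Both $G$ and $H$ are locally Lipschitz on the open orthant. Hence $m$ and $v$ are $O(\delta)$, while $z$ tends to a positive vector. Taylor expansion in each coordinate gives
$$\Big(\frac{2w}{h_++h_-}\Big)^{2/\nu}=\Big(\frac{1+m}2(z+v)^\nu+\frac{1-m}2(z-v)^\nu\Big)^{2/\nu}=z^2+2m\,z\circ v+\rho v^2+O(\delta^3).$$
Applying $G$ and using (5), we obtain $2H(w)/(h_++h_-)\ge1-O(\delta^3)$. Therefore
$$\limsup_{\delta\to0}\frac{H(w+\delta d)+H(w-\delta d)-2H(w)}{\delta^2}\le0 .$$

A continuous function $h(s)$ with this property at every point of an interval is concave. Indeed, for $\eta>0$, the function $h(s)-\eta s^2$ minus an affine function has no interior local minimum. So $h(s)-\eta s^2$ lies above its chords, and we let $\eta\to0$. Thus $H$ is concave on the open orthant, and by continuity on $\mathbb R^n_+$. ∎

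The rounding guarantees of Theorem 2.8 extend to arbitrary $\phi$ if we solve several relaxations.

**Lemma 2.10.** *Let $F$ be nonempty, compact and convex, and let $f$ be quadratic with $\max_Ff-\min_Ff\le\Delta$. Let $\ell$ be affine with $\ell(F)=[t_0,t_1]$, and let $N\ge2$. Then one of the slices*
$$\{x\in F:\ell(x)=t_0+j(t_1-t_0)/N\},\qquad j=1,\dots,N-1,$$
*contains a point $x$ with $f(x)\le\min_Ff+8\Delta/N$.*

*Proof.* We may assume $t_0<t_1$. Let $x^*$ be a minimizer, and choose $x'\in F$ such that $\ell(x')$ is an endpoint of $[t_0,t_1]$ farthest from $\ell(x^*)$. The segment $x^*+s(x'-x^*)$ meets one of the slices at some $s\in[0,2/N]$.

Let $h(s)$ be the value of $f$ on this segment. Then $|h'(0)|=|4h(\frac12)-3h(0)-h(1)|\le4\Delta$, and likewise $|h'(1)|\le4\Delta$. Since $h'$ is affine, $h(s)\le h(0)+4\Delta s$. ∎

**Corollary 2.11.** *Let Assumption 2.1 hold with $q<\infty$, and let $N\ge2$. Rounding optimal solutions of $N-1$ fixed-level relaxations gives a feasible $\hat x$ with*
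$$MAX_P-f(\hat x)\ge\frac{1-8/N}{q}\,\Delta .$$
*If $f$ is concave, then $(N-1)^2$ such relaxations give a feasible $\hat x$ with*
$$MAX_P-f(\hat x)\ge\frac{1-16/N}{q-1}\,\Delta .$$

*Proof.* For the first claim, slice with $\ell(x)=\phi^\top x$, apply Theorem 2.8(b) to each slice, and keep the best point.

For the second, write $Q=-B^\top B$ and let $z$ maximize $f$ on $\mathrm{Feas}(P)$, which is a convex problem. Then
$$MAX_P-f(x)=\|B(x-z)\|_2^2+\ell'(x),$$
where $\ell'$ is affine and nonnegative on $\mathrm{Feas}(P)$. Slice first with $\phi^\top x$ and then with $\ell'$. On each resulting slice $\ell'$ is a nonnegative constant, so $MAX_P-f$ is the squared Euclidean norm of an affine map. Now apply Theorem 2.8(a). ∎

## 3. Optimization over Bishop-Phelps cones with $p$-norms

### 3.1. BP cones with Euclidean norm and with Maximum norm

A 2-convex absolute norm has $q=2$ exactly when $G$ is linear. Theorems 2.6 and 2.9 therefore give the following converse to the exactness result in [18].

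**Corollary 3.1.** *For an absolute 2-convex norm, (SDP) is exact on all instances satisfying Assumption 2.1 if and only if the norm is a weighted Euclidean norm.*

The Maximum norm has $q=\infty$ for $n\ge2$. So the relaxation proposed for it in [8] has no guarantee, even in the plane.

**Example 3.2.** Let $0<\delta<1$, $z:=(1-\delta,1-\delta)^\top$, $v:=(\delta,-\delta)^\top$ and $\phi:=(1,1)^\top/(2-2\delta)$. Minimize $-\|x-z\|_2^2$ subject to $\phi^\top x=1$ and $\|x\|_\infty\le\phi^\top x$.

The feasible set is $[z-v,z+v]$, so $OPT_P=-2\delta^2$. The pair $x=z$, $X=zz^\top+(2/\delta-1)vv^\top$ is feasible for (SDP). Hence $|OPT_{SDP}|\ge(2/\delta-1)|OPT_P|$.

### 3.2. BP cones with $p$-norm, $2<p<\infty$

The instances of Theorem 2.9 are easy to solve by other means, so one might hope for a better method than (SDP). We show that no polynomial-time method has a better ratio, unless P = NP. Consider
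$$\text{(QP}_p)\qquad\mu:=\max\{\|Bx-d\|_2^2:\ Ax=b,\ \|x\|_p\le\phi^\top x\}$$
with rational data and $b\ne0$. As usual in convex optimization, the input also contains a rational feasible point $x^0$ and rationals $s_0,R_0>0$ such that $\phi^\top x^0-\|x^0\|_p\ge s_0$, and $\phi^\top x\le R_0$ on the feasible set.

We reduce from smooth label cover. An instance consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{e,v}:\{1,\dots,R\}\to\{1,\dots,R'\}$ for each edge $e$ and endpoint $v$. A labeling $l:\mathcal V\to\{1,\dots,R\}$ *satisfies* $e=\{v,w\}$ if $\pi_{e,v}(l(v))=\pi_{e,w}(l(w))$.

**Proposition 3.3** ([10], in the form used in [6]). *For every $\zeta>0$ there is a $k$ such that for every $\eta>0$ there are $R,R'$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which no labeling satisfies more than $\zeta|\mathcal E|$ edges, even if*

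(i) *for each $v$ and $i\ne i'$, at most an $\eta$-fraction of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;*

(ii) *every preimage $\pi_{e,v}^{-1}(j)$ has at most $k$ elements;*

(iii) *every set of $\alpha|\mathcal V|$ vertices spans at least $\alpha^2|\mathcal E|/2$ edges.*

**Theorem 3.4.** *Fix a rational $p>2$.*

(a) *For every constant $\rho>p-1$, the value of* (QP$_p$) *can be approximated within the factor $\rho$ in polynomial time.*

(b) *For every constant $1\le\rho<p-1$, this is NP-hard, even for instances with a fixed level and $d=0$.*

*Proof.* (a) Slice the feasible set with $\ell(x)=\phi^\top x$ as in Lemma 2.10, for a constant $N\ge3$. Replace the levels by rationals within $(t_1-t_0)/(2N)$ of them. This at most doubles the error in the lemma. By Theorem 2.8(a), the largest of the relaxed maxima on the slices lies in $[(1-16/N)\mu,\ (p-1)\mu]$.

The function $\phi^\top x-\|x\|_p$ is concave, so it is at least $s_0/(2N)$ at some point of each slice. After eliminating the equations, each relaxation therefore has inner and outer radii of polynomial encoding length. It also has a polynomial-time weak separation oracle. The ellipsoid method [9] computes its value, and likewise $t_0$ and $t_1$, in time polynomial in the input and the number of required digits.

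The feasible set contains a ball around $x^0$ in $\{Ax=b\}$ whose radius has polynomial encoding length. Hence each of $\mu$ and $t_1-t_0$ is either zero or at least $2^{-\mathrm{poly}}$, and polynomially many digits suffice. Taking $N$ large proves (a).

(b) The construction uses the function
$$D(h):=|1+h|^p-1-ph\ge0 .$$
The quotient $D(h)/h^2$ tends to $p(p-1)/2$ as $h\to0$, but it equals $p/2$ at $h=-2$. So changing a few coordinates from $1$ to $-1$ is cheaper, by the factor $p-1$, than changing many coordinates slightly.

*Step 1: the local test.* Fix a small $\varepsilon>0$ and put $T:=(2p/\varepsilon)^{1/(p-2)}$. There is a constant $C$ with
$$D(h)\ge\tfrac p2\big((p-1-\varepsilon)h^2-Ch^4\big)\qquad\text{for all }h\in\mathbb R.\tag6$$
Near $0$ this follows from Taylor's formula. Elsewhere the right-hand side is negative once $C$ is large.

For a small rational $\delta>0$, let $\chi_1,\dots,\chi_R$ be independent, each equal to $-2+2\delta$ with probability $\delta$ and to $2\delta$ otherwise. They have mean $0$, variance $\sigma^2:=4\delta(1-\delta)$ and fourth moment at most $4\sigma^2$. Also $\mathbb ED(\chi_i)=2p\delta+O(\delta^2)$. So we can choose $\tau,\delta>0$ with
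$$C(3\sigma^2T^2+4\tau^2)\le\varepsilon\qquad\text{and}\qquad\frac{2}{p\sigma^2}\,\mathbb ED(\chi_i)\le1+\varepsilon .$$
Then choose a rational $\gamma>0$ with $\varepsilon/2\le2\gamma^p/(p\sigma^2)\le\varepsilon$. None of these constants depends on $R$.

Let $\xi_1,\dots,\xi_R$ be independent uniform signs. For $a\in\mathbb R^R$ define
$$\Gamma(a):=\frac2{p\sigma^2}\Big(\mathbb E\,D(a^\top\chi)+\mathbb E\,|\gamma\,a^\top\xi|^p\Big)\ge0 .$$
Each standard unit vector satisfies $\Gamma(e_i)\le1+2\varepsilon$.

Call $a$ *peaked* if $\|a\|_2\le T$ and $\|a\|_\infty>\tau$. We claim that
$$\Gamma(a)\ge(p-1-2\varepsilon)\|a\|_2^2\qquad\text{unless }a\text{ is peaked}.\tag7$$
If $\|a\|_2>T$, the second term of $\Gamma$ alone is at least $\frac\varepsilon2\|a\|_2^p\ge p\|a\|_2^2$. If $\|a\|_2\le T$ and $\|a\|_\infty\le\tau$, then
$$\mathbb E(a^\top\chi)^4\le3\sigma^4\|a\|_2^4+4\sigma^2\|a\|_4^4\le\sigma^2\|a\|_2^2\,(3\sigma^2T^2+4\tau^2),$$
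and (7) follows from (6).

*Step 2: the instance.* Put $\alpha:=\varepsilon/T^2$ and fix $0<\zeta<\alpha^2\tau^4/(64T^4)$. Take $k$ from Proposition 3.3, and put $S:=(4kT/\tau)^2$ and $\eta:=\alpha^2/(4S^2)$. Given a label cover instance with these parameters, consider all families $(a^v)_{v\in\mathcal V}$ in $\mathbb R^R$ with
$$\sum_{i\in\pi_{e,v}^{-1}(j)}a^v_i=\sum_{i\in\pi_{e,w}^{-1}(j)}a^w_i\qquad\text{for all }e=\{v,w\}\in\mathcal E\text{ and all }j.\tag8$$

Realize $\chi$ and $\xi$ on a uniform probability space $\Omega$ of constant size. Let $x$ have the two coordinates
$$1+(a^v)^\top\chi(\omega)\qquad\text{and}\qquad\gamma\,(a^v)^\top\xi(\omega)$$
for each $v\in\mathcal V$ and $\omega\in\Omega$. These vectors form a rational affine space $\{Ax=b\}$. Since $\mathbb E\chi=0$, we have
$$\|x\|_p^p=|\Omega|\sum_v\Big(1+\frac{p\sigma^2}2\,\Gamma(a^v)\Big).$$

The coordinates of the first kind always sum to $|\mathcal V||\Omega|$. Thus $b\neq0$, and taking $\phi^\top x$ to be a multiple of this sum fixes any rational level $t$. We choose $t$, of polynomial encoding length, so that $\|x\|_p\le t$ is equivalent to
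$$\sum_v\Gamma(a^v)\le\beta|\mathcal V|\tag9$$
for some $\beta\in[1+2\varepsilon,1+3\varepsilon]$.

The vectors $a^v$ are rational linear functions of the coordinates of the second kind. So we may take the objective $\|Bx\|_2^2=\sum_v\|a^v\|_2^2$. The family $a^v=0$ supplies the point $x^0$, with $s_0$ a positive constant, and $R_0=t$.

If a labeling $l$ satisfies all edges, then $a^v:=e_{l(v)}$ satisfies (8) and (9). In this case $\mu\ge|\mathcal V|$.

*Step 3: the unsatisfiable case.* Suppose that no labeling satisfies more than $\zeta|\mathcal E|$ edges. Let $(a^v)$ be feasible, and let $\mathcal V_0$ be the set of vertices for which $a^v$ is peaked. We show that $|\mathcal V_0|<\alpha|\mathcal V|$. Assume the contrary.

For $v\in\mathcal V_0$, the set $I_v:=\{i:|a_i^v|>\tau/(4k)\}$ has at most $S$ elements. Call an edge $e$ inside $\mathcal V_0$ *good* if $\pi_{e,v}$ is injective on $I_v$ for both endpoints $v$. By (i) and regularity, at most $\eta S^2|\mathcal E|$ edges inside $\mathcal V_0$ are not good. By (iii), at least $\alpha^2|\mathcal E|/4$ edges are good.

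Let $e=\{v,w\}$ be good. Choose $i$ with $|a_i^v|>\tau$ and put $j:=\pi_{e,v}(i)$. By (ii), the left-hand side of (8) exceeds $3\tau/4$ in absolute value. On the right-hand side at most one index lies in $I_w$, and the other terms contribute at most $\tau/4$. Hence some $i'$ with $\pi_{e,w}(i')=j$ has $|a^w_{i'}|>\tau/2$.

Label each $v\in\mathcal V_0$ independently by a uniformly random index with $|a_i^v|>\tau/2$. There are at most $4T^2/\tau^2$ such indices. So each good edge is satisfied with probability at least $\tau^4/(16T^4)$. Some labeling then satisfies at least $\alpha^2\tau^4|\mathcal E|/(64T^4)>\zeta|\mathcal E|$ edges, a contradiction.

Now (7) and (9) give
$$\sum_v\|a^v\|_2^2\le\frac{\beta|\mathcal V|}{p-1-2\varepsilon}+T^2|\mathcal V_0|\le\Big(\frac{1+3\varepsilon}{p-1-2\varepsilon}+\varepsilon\Big)|\mathcal V| .$$
The bracket tends to $1/(p-1)$ as $\varepsilon\to0$. For small $\varepsilon$, an approximation within the factor $\rho$ therefore distinguishes the two cases. ∎

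**Remark 3.5.** The objective of these instances vanishes at $x^0$, so $\mu$ is also its range $\Delta$. Hence, for every $\varepsilon>0$, no polynomial-time algorithm can always find a feasible point with $MAX_P-f(\hat x)\ge(\frac1{p-1}+\varepsilon)\Delta$ for concave $f$, unless P = NP. This matches the second bound of Corollary 2.11.

## 4. Conclusions

For continuous quadratic programs over bounded sections of BP cones with an absolute 2-convex norm, the concavity exponent $q$ determines the quality of the semidefinite bound. The worst relative gap lies between $q-2$ and $2(q-2)$. For squared distances on sections of balls the worst ratio is exactly $q-1$, and for rational $p>2$ the $p$-norm admits no better polynomial-time ratio unless P = NP. The Euclidean and Maximum norm relaxations of [8] are the two extreme cases: the first is exact, and the second has no guarantee.

Two constants remain undetermined. We do not know whether the factor $2$ in Theorem 2.6 can be removed. For indefinite objectives and the $p$-norm, our rounding secures a fraction of the range arbitrarily close to $1/p$, whereas hardness begins above $1/(p-1)$. It would also be of interest to find the invariant that replaces $q$ for norms that are not absolute, such as the Schatten norms.
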